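# Discrete approximations of the Hamilton-Jacobi equation for differential-algebraic systems with rough constraints: the critical exponent one half

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimal control of an index two differential-algebraic system with smooth dynamics and cost, whose constraint has only an α-Hölder Jacobian. The reduced differential equation is then only α-Hölder. For piecewise Lipschitz controls, trajectories are nevertheless unique if α ≥ 1/2, while uniqueness can fail for every α < 1/2. If α > 1/2, the reduced cost is strongly convex in the control, and the discount rate is large, then the value function is Lipschitz, the Hamilton-Jacobi-Bellman equation satisfies the comparison principle, and the Jacobian-free scheme converges with order one. These conclusions can fail at α = 1/2 for every discount rate. When the algebraic variable is a Lagrange multiplier absent from the cost, a transversal Lipschitz constraint suffices for uniqueness and convergence. Under corresponding hypotheses, the error estimates extend to Hessenberg systems of higher index.

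**Keywords:** optimal control, differential-algebraic system, Hamilton-Jacobi-Bellman equation, approximation schemes, viscosity solutions, Young integral.

## 1. Introduction

This paper deals with dynamic programming for a system $\dot y=f(y,z,u)$, $g(y)=\text{const}$, of index two, and asks how smooth the constraint $g$ has to be. For ordinary differential equations with Lipschitz data, the value function is the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, see Bardi and Capuzzo-Dolcetta (1997). Its time discretization was analysed by Capuzzo Dolcetta and Ishii (1984), who reach order one under semiconcavity assumptions, and its space discretization by Falcone (1987).

Bonnans, Chartier and Zidani (2003) carried this theory over to index two systems and compared two schemes. The first eliminates $z$ by means of the Jacobian $g'$. The second, a half-explicit Euler method in the sense of Hairer et al. (1989), uses only values of $f$ and $g$. They obtain the same bound $O(h^{\gamma/2})$ for both, where $\gamma$ is a Hölder exponent of the value function. Although the second scheme never evaluates $g'$, its analysis needs a bound on $g''$, because the reduced dynamics contain $g'$ and are required to be Lipschitz.

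The later analysis of direct discretizations by Martens and Gerdts (2020) also concerns smooth data. Nonsmooth Hessenberg systems have been studied with generalized derivatives by Stechlinski and Barton (2021). The closest results we know come from geometry and mechanics. Lange (2024) shows, through the Gauss equation, that the geodesic flow of a $C^{1,1}$ submanifold is Lipschitz. Volkov and Zubelevich (2014) prove existence of motions under Lipschitz nonholonomic constraints, and leave uniqueness open.

Here we determine the critical regularity for general nonlinear systems. Let $f$ and the cost be $C^3$, and let $g'$ be α-Hölder.

- For piecewise Lipschitz controls, the state equation has a unique solution if $\alpha\ge1/2$ (Theorem 3.1). This can fail for each $\alpha<1/2$ (Theorem 7.1).
- If $\alpha>1/2$, the reduced cost is strongly convex in the control, and the discount rate is large, then the HJB equation is well posed and the second scheme has error $O(h)$ (Theorem 4.1). No controllability is assumed. The first scheme can be limited to order $\alpha$ (Section 7.3), so it is the Jacobian-free scheme that is more accurate.
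- The comparison principle can fail at $\alpha=1/2$ for every discount rate. For $1/2<\alpha<1$, neither the convexity nor the condition on the discount rate can be dropped (Theorem 7.2).

The reason for the exponent $1/2$ is that the linearized scheme involves only the increments of $g'$ along the trajectory. It is therefore an equation driven by a Hölder path. We estimate it with the inequality of Young (1936), following the discrete method of Davie (2008). The coefficients of this equation depend on the optimal control, so the adjoint state and the regularity of that control must be estimated together.

Section 2 gives the hypotheses and two preliminary lemmas. Section 3 treats the state equation and Section 4 the control problem. Section 5 deals with Lagrange multipliers, for which $g$ need only be Lipschitz, and Section 6 with higher index. The counterexamples are in Section 7.

## 2. Setting of the problem. Preliminary results

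Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and consider

$$\dot y=f(y,z,u),\qquad g(y)=g(x),\qquad y(0)=x, \tag{1}$$

with $y\in\mathbb R^n$, $z\in\mathbb R^q$, $u\in U$ and a running cost $\ell(y,z,u)$. Hypotheses H1–H3 below are in force in Sections 2–4.

**H1** The functions $f$ and $\ell$ are $C^3$. They are bounded on $\mathbb R^n\times K$, with their derivatives up to order three, for every compact $K\subset\mathbb R^q\times\mathbb R^m$.

**H2** The function $g:\mathbb R^n\to\mathbb R^q$ is $C^1$, and $g'$ is bounded and uniformly α-Hölder, with $0<\alpha\le1$.

**H3** There is a bounded, uniformly continuous $Z:\mathbb R^n\times U\to\mathbb R^q$ such that

$$g'(y)f(y,Z(y,u),u)=0,\qquad \big|[g'(y)f_z(y,Z(y,u),u)]^{-1}\big|\le M.$$

Thus the index two condition is imposed along one branch of the hidden constraint. Set

$$F(y,u)=f(y,Z(y,u),u),\qquad L(y,u)=\ell(y,Z(y,u),u).$$

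By the implicit function theorem, locally $Z(y,u)=\zeta(y,u,g'(y))$, where $\zeta(y,u,P)$ solves $Pf(y,\zeta,u)=0$. The size of the neighbourhoods and the $C^3$ bounds on $\zeta$ are uniform. Hence $Z$, $F$, $L$ and their first two derivatives in $u$ are bounded, α-Hölder in $y$, and Lipschitz in $u$. The next hypothesis is used only where stated.

**H4** There is $\kappa>0$ such that $u\mapsto L(y,u)-\frac\kappa2|u|^2$ is convex on $U$ for every $y$.

It holds, for instance, if $\ell=\ell_0(y)+|u|^2$.

A *trajectory* is an absolutely continuous solution of $\dot y=F(y,u)$, $y(0)=x$, that is, a solution of (1) on the branch $Z$. Every measurable control has at least one trajectory, by Carathéodory's theorem. Let $U_{ad}$ be the set of piecewise Lipschitz controls with finitely many pieces on each bounded interval. For $\lambda>0$ put

$$V(x)=\inf\int_0^\infty L(y(t),u(t))e^{-\lambda t}\,dt, \tag{2}$$

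the infimum being over $u\in U_{ad}$ and their trajectories. Let $\underline V\le V$ be the infimum over all measurable controls and their trajectories. Gradients are row vectors, and the HJB equation reads

$$\lambda W+\mathcal H(x,DW)=0,\qquad \mathcal H(x,p)=\max_{u\in U}\{-pF(x,u)-L(x,u)\}. \tag{3}$$

The first scheme is $x\mapsto x+hF(x,u)$. The second is

$$T_h(x,u)=x+hf(x,z^h,u),\qquad g(T_h(x,u))=g(x), \tag{4}$$

with running cost $L^h(x,u)=\ell(x,z^h,u)$. Constants denoted by $C$, or implied by $O(\cdot)$, never depend on $h$ or on the initial point.

**LEMMA 2.1** *There are $\rho>0$ and $h_0\in(0,1]$ such that, for $h\le h_0$, equation (4) has exactly one solution $z^h(x,u)$ within distance $\rho$ of $Z(x,u)$. It is $C^1$ in $(x,u)$, and $z^h-Z=O(h^\alpha)$.*

*Proof.* Put $\Gamma(z)=h^{-1}[g(x+hf(x,z,u))-g(x)]$ and $D=g'(x)f_z(x,Z,u)$. Then $\Gamma(Z)=O(h^\alpha)$. On the ball $|z-Z|\le\rho$ we have $|\Gamma'-D|\le C(\rho+h^\alpha)\le1/(2M)$ if $\rho$ and $h$ are small. So, for small $h$, the map $z\mapsto z-D^{-1}\Gamma(z)$ sends this ball into itself and is a $\frac12$-contraction. This gives existence, uniqueness and the estimate. Regularity follows from the implicit function theorem. ∎

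The next lemma is a variant of Lemma 2.4 in Davie (2008), proved by Young's argument. Put $c_N=\sum_{r=1}^N(2/r)^{2\alpha}$. This sequence is bounded if $\alpha>1/2$, and is $O(1+\log N)$ if $\alpha=1/2$.

**LEMMA 2.2** *Let $Nh\le\tau$, $A\ge1$, $D\ge0$ and $t_{ij}=|j-i|h$. Suppose that row vectors $p_j$ and matrices $Q_j$ $(0\le j\le N)$, and row vectors $\mu_j$ $(0\le j<N)$, satisfy*

$$|p_{j+1}-p_j-\mu_j(Q_{j+1}-Q_j)|\le Dh,\qquad |Q_j-Q_i|\le At_{ij}^\alpha,$$

$$|\mu_j|\le A,\qquad |\mu_j-\mu_i|\le A(|p_j-p_i|+t_{ij}^\alpha).$$

*If $2c_NA^2\tau^\alpha\le1$, then*

$$\Big|\sum_{j<N}\mu_j(Q_{j+1}-Q_j)\Big|\le A^2(3+2c_ND\tau)\tau^\alpha .$$

*Proof.* Let $K$ be the least constant such that $|p_j-p_i|\le Kt_{ij}^\alpha$ for all $i,j$. Fix $i<l$ and consider the left Riemann sums of $\mu\,dQ$ over subdivisions of $\{i,\dots,l\}$. If a subdivision has $r\ge1$ interior points, one of them, say $j$, has neighbours $j_-<j_+$ with $j_+-j_-\le2(l-i)/r$. Removing it changes the sum by

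$$|(\mu_j-\mu_{j_-})(Q_{j_+}-Q_j)|\le A^2(K+1)(2t_{il}/r)^{2\alpha}.$$

Removing all interior points in turn gives

$$\Big|\sum_{j=i}^{l-1}\mu_j(Q_{j+1}-Q_j)\Big|\le A^2t_{il}^\alpha+c_NA^2(K+1)t_{il}^{2\alpha}. \tag{5}$$

Therefore $K\le D\tau^{1-\alpha}+A^2+(K+1)/2$, that is, $K+1\le2(D\tau^{1-\alpha}+A^2+1)$. Substitute this in (5) with $i=0$, $l=N$. ∎

## 3. Numerical analysis of the state equation

In this section $\alpha\ge1/2$, so that $h^{2\alpha}\le h$. We begin with the local error of (4).

**LEMMA 3.1** *Let $y$ be any trajectory from $x$ with a measurable control $u$. Let $\bar u$ and $\sigma^2$ be the means of $u$ and of $|u-\bar u|^2$ on $[0,h]$. Then*

$$|y(h)-T_h(x,\bar u)|\le Ch(h+\sigma^2), \tag{6}$$

$$\int_0^hL(y,u)\,dt-hL^h(x,\bar u)=\int_0^h[L(x,u)-L(x,\bar u)]\,dt+O(h^2+h^{3/2}\sigma). \tag{7}$$

*Proof.* Bars denote means on $[0,h]$. The quantities

$$w(t)=Z(y(t),u(t))-Z(x,u(t)),\qquad w^h=z^h(x,\bar u)-Z(x,\bar u)$$

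are $O(h^\alpha)$. With $A=f_z(x,Z(x,\bar u),\bar u)$, Taylor's formula gives

$$\begin{aligned}F(y(t),u(t))&=F(x,u(t))+Aw(t)+O(h+h^\alpha|u(t)-\bar u|),\\ f(x,z^h,\bar u)&=F(x,\bar u)+Aw^h+O(h).\end{aligned} \tag{8}$$

Put $\varepsilon=h+h^{1/2}\sigma$ and $d=\overline{F(x,u)}-F(x,\bar u)$. Then $|d|\le C\sigma^2$, $g'(x)d=0$, and

$$e:=h^{-1}[y(h)-T_h(x,\bar u)]=d+A(\bar w-w^h)+O(\varepsilon). \tag{9}$$

In particular $|e|\le C(\sigma+h^\alpha)$. The points $y(h)$ and $T_h(x,\bar u)$ lie on the same level set of $g$, within $Ch$ of $x$. Hence $|g'(x)e|\le Ch^\alpha|e|\le C\varepsilon$.

Multiplying (9) by $g'(x)$ and using H3, we find $\bar w-w^h=O(\varepsilon)$. Now (9) gives (6). The expansions (8), written for $\ell$ instead of $f$, give (7). ∎

Next we differentiate the scheme. For $c\in\{0,1\}$ and a row vector $p$, let

$$\Phi(x,u,p)=c\,hL^h(x,u)+pT_h(x,u),\qquad \mu(x,u,p)=-(c\ell_z+pf_z)[g'(x)f_z]^{-1},$$

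where $\ell_z$ and $f_z$ are taken at $(x,Z(x,u),u)$. For bounded $p$, the function $\mu$ is bounded, α-Hölder in $x$, and Lipschitz in $(u,p)$.

**LEMMA 3.2** *For $|p|\le1$ and $x^+=T_h(x,u)$,*

$$\Phi_x=p+\mu(x,u,p)[g'(x^+)-g'(x)]+O(h), \tag{10}$$

$$\Phi_u=h\,[cL_u(x,u)+pF_u(x,u)+O(h^\alpha)]. \tag{11}$$

*Proof.* Differentiating (4) gives $g'(x^+)(dx+h\,df)-g'(x)\,dx=0$. Multiply this on the left by $\tilde\mu=-(c\ell_z+pf_z)[g'(x^+)f_z]^{-1}$, with derivatives taken at $(x,z^h,u)$, and add it to $d\Phi$. The terms in $dz^h$ cancel, leaving

$$\Phi_x=p+\tilde\mu[g'(x^+)-g'(x)]+h[c\ell_y+(p+\tilde\mu g'(x^+))f_y],$$

$$\Phi_u=h[c\ell_u+(p+\tilde\mu g'(x^+))f_u].$$

The differences $\tilde\mu-\mu$, $g'(x^+)-g'(x)$ and $z^h-Z$ are $O(h^\alpha)$. This gives (10). Since $Z_u=-[g'f_z]^{-1}g'f_u$, we have $cL_u+pF_u=c\ell_u+(p+\mu g')f_u$ on the branch $Z$, which gives (11). ∎

**THEOREM 3.1** *Assume H1–H3 with $\alpha\ge1/2$. Then each $u\in U_{ad}$ has exactly one trajectory $y_x$ from each point $x$.*

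*Suppose moreover that $\alpha>1/2$ and that $u$ is Lipschitz on $[0,t_1]$. Let $u^k$ be the mean of $u$ on $[kh,(k+1)h]$, and let $y^{k+1}=T_h(y^k,u^k)$, $y^0=x$. Then, for $t,kh\le t_1$ and small $h$,*

$$|y_x(t)-y_{x'}(t)|\le C|x-x'|,\qquad |y_x(kh)-y^k|\le Ch,$$

*where $C$ depends on $t_1$ and on the Lipschitz constant of $u$.*

*Proof.* It suffices to treat a Lipschitz control. Define $\tau$ by $\tau^\alpha=\varepsilon/c_{\lceil1/h\rceil}$, with $\varepsilon>0$ small and fixed. For small $h$ we have $h\le\tau$.

Consider any solution of the recursion on $N\le\tau/h$ consecutive steps ending at index $l$. Given $p_0\ne0$, define

$$p_{j+1}=p_j\,\partial_xT_h(y^{l-j-1},u^{l-j-1}).$$

By linearity we may normalize $\max_j|p_j|=1$. By (10) with $c=0$, Lemma 2.2 applies with

$$Q_j=-g'(y^{l-j}),\qquad \mu_j=\mu(y^{l-j-1},u^{l-j-1},p_j),\qquad A,D\le C.$$

It gives $|p_j-p_0|\le C\tau^\alpha$ for all $j\le N$. If $\varepsilon$ is small, it follows that $|p_N|\le(1+2C\tau^\alpha)|p_0|$.

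An interval of length $t_1$ is covered by at most $1+2t_1/\tau$ such blocks. So the discrete flow between any two grid times in $[0,t_1]$ has Lipschitz constant at most

$$K_h=C\exp(Ct_1\tau^{\alpha-1}).$$

Along any trajectory $y$, the local errors are $O(h^2)$ by (6), since $\sigma=O(h)$. Transporting them by the discrete flow and summing, we get $|y(kh)-y^k|\le Ct_1K_hh$.

If $\alpha>1/2$, then $K_h$ is bounded and all assertions follow. If $\alpha=1/2$, then $K_h\le Ch^{-Ct_1}$. For $Ct_1<1$, every trajectory is then the limit on $[0,t_1]$ of the same discrete solutions, and so is unique there. We repeat this on successive intervals. ∎

**REMARK 3.1** Each $u\in U_{ad}$ is an almost everywhere limit of continuous piecewise affine controls. By Ascoli's theorem and uniqueness, their costs converge to that of $u$. Hence, for $\alpha\ge1/2$, $V$ is also the infimum over continuous piecewise $C^1$ controls.

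## 4. Analysis of the discrete-time optimal control problem

Put $\theta=(1+\lambda h)^{-1}$ and

$$V_h(x)=\inf\ h\sum_{k\ge0}\theta^{k+1}L^h(y^k,u^k),\qquad y^{k+1}=T_h(y^k,u^k),\quad y^0=x. \tag{12}$$

This function is the bounded continuous fixed point of the contraction

$$S_hv(x)=\theta\min_{u\in U}\{hL^h(x,u)+v(T_h(x,u))\}.$$

The scheme is monotone, satisfies $|V_h|\le C/\lambda$, and is consistent with (3) by Lemma 2.1. Consequently the relaxed limits

$$V^+(x)=\limsup_{h\to0,\ x'\to x}V_h(x'),\qquad V^-(x)=\liminf_{h\to0,\ x'\to x}V_h(x') \tag{13}$$

are respectively a viscosity subsolution and a viscosity supersolution of (3). This is the part of the argument of Barles and Souganidis (1991) that does not use comparison. In this section the constants $C$ do not depend on $\lambda\ge1$.

### 4.1. A uniform Lipschitz estimate

**LEMMA 4.1** *Assume H1–H4 with $\alpha>1/2$. There are $\lambda_0$ and $C_1$ such that $\operatorname{Lip}V_h\le C_1\lambda^{-\alpha}$ whenever $\lambda\ge\lambda_0$ and $h\le\min(h_0,1/\lambda)$.*

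*Proof.* Choose $R\in(0,1]$ so that $u\mapsto L(x,u)+pF(x,u)$ is strongly convex with modulus $\kappa/2$ for $|p|\le R$. Let $\hat u(x,p)$ be its minimizer on $U$. If $u\in U$ satisfies

$$(L_u+pF_u)(x,u)(v-u)\ge-\varepsilon|v-u|\quad\text{for all }v\in U,$$

then strong monotonicity of the gradient gives

$$|u-\hat u(x,p)|\le2\varepsilon/\kappa. \tag{14}$$

In particular, $\hat u$ is α-Hölder in $x$ and Lipschitz in $p$.

Since $S_h^N0\to V_h$ uniformly, it suffices to bound the gradient of $S_h^N0$. This function is the minimum over $U^N$ of the $N$-step cost, which is $C^1$, so it is locally Lipschitz. Let $x$ be a point of differentiability and $(y^k,u^k)$ an optimal sequence from $x$. Let $p_j$ be the gradient at $y^{N-j}$ of the cost of the last $j$ steps, with the controls frozen. Then $p_0=0$ and $p_N=D(S_h^N0)(x)$. With $c=1$ and $k=N-1-j$, the chain rule and optimality give

$$p_{j+1}=\theta\,\Phi_x(y^k,u^k,p_j),\qquad \Phi_u(y^k,u^k,p_j)(v-u^k)\ge0\quad(v\in U).$$

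Assume inductively that $|p_j|\le R$ for $j<J$. For these $j$, (11) and (14) give $u^k=\hat u(y^k,p_j)+O(h^\alpha)$. Substituting this in (10) produces an error $O(h^{2\alpha})=O(h)$, so that

$$s_j:=p_{j+1}-\theta p_j=\mu_j(Q_{j+1}-Q_j)+O(h),$$

where $\mu_j=\theta\mu(y^k,\hat u(y^k,p_j),p_j)$ and $Q_j=-g'(y^{N-j})$.

We have $|(1-\theta)p_j|\le\lambda h$, and the sequence $(c_N)$ is bounded. For large $\lambda$, Lemma 2.2 therefore applies with $\tau=1/\lambda$, $A\le C$ and $D\le C+\lambda$ on every block of at most $b=\lfloor1/(\lambda h)\rfloor$ consecutive indices $j<J$. The sum of the $s_j$ over any such block is thus at most $C\lambda^{-\alpha}$ in norm.

Now $p_J=\sum_{j<J}\theta^{J-1-j}s_j$. Cut this sum into blocks of length $b$, starting from the end, and apply Abel summation on each block. Since $\theta^{-b}\ge1+b\lambda h\ge3/2$, we obtain

$$|p_J|\le C\lambda^{-\alpha}\sum_{i\ge0}\theta^{ib}\le C_1\lambda^{-\alpha}.$$

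Choosing $\lambda_0$ with $C_1\lambda_0^{-\alpha}\le R$ closes the induction. ∎

### 4.2. Error estimate and comparison principle

**THEOREM 4.1** *Assume H1–H4 with $\alpha>1/2$. There is $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$.*

(i) *$V=\underline V$, and $V$ is Lipschitz.*

(ii) *For $h\le\min(h_0,1/\lambda)$,*

$$\sup_{x\in\mathbb R^n}|V(x)-V_h(x)|\le Ch. \tag{15}$$

(iii) *$V$ is a viscosity solution of (3). Every bounded upper semicontinuous subsolution lies below $V$, and every bounded lower semicontinuous supersolution lies above $V$.*

*Proof.* Let $y$ be any trajectory from $x$ with a measurable control $u$, and put $t_k=kh$. Apply Lemma 3.1 on $[t_k,t_{k+1}]$. By H4 and Jensen's inequality, the integral on the right of (7) is at least $\kappa h\sigma^2/2$. Using the mean control in $V_h=S_hV_h$, and then Lemma 4.1, we get

$$\begin{aligned}\Delta_k&:=(1+\lambda h)V_h(y(t_k))-V_h(y(t_{k+1}))-\int_{t_k}^{t_{k+1}}L(y,u)\,dt\\&\le-\tfrac\kappa2h\sigma^2+C(h^2+h^{3/2}\sigma)+C\lambda^{-\alpha}h\sigma^2 .\end{aligned}$$

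Increase $\lambda_0$ so that $C\lambda^{-\alpha}\le\kappa/4$. Then $\Delta_k\le Ch^2$. Multiply by $\theta^{k+1}$, sum over $k$, and use the elementary bound

$$\sum_{k\ge0}\int_{t_k}^{t_{k+1}}|\theta^{k+1}-e^{-\lambda t}|\,dt\le Ch\qquad(\lambda h\le1). \tag{16}$$

This gives $V_h\le\underline V+Ch$.

Conversely, construct a piecewise constant control by using on $[t_k,t_{k+1})$ a minimizer in $S_hV_h(y(t_k))$. Then $\sigma=0$, and (6)–(7) give $|\Delta_k|\le Ch^2$. The same summation yields $V\le V_h+Ch$. Since $\underline V\le V$, this proves (ii). Assertion (i) follows by letting $h\to0$ and using Lemma 4.1.

By (15), $V=V^+=V^-$, so $V$ solves (3). Let $W$ be a bounded upper semicontinuous subsolution, and let $(x_0,y_0)$ maximize

$$W(x)-V(y)-\frac{|x-y|^2}{2\varepsilon}-\beta\sqrt{1+|x|^2}.$$

The vector $(x_0-y_0)/\varepsilon$ is a subgradient of $V$ at $y_0$. Its norm is therefore at most $\operatorname{Lip}V$, and $|x_0-y_0|\le C\varepsilon$. For bounded $p$, $\mathcal H$ is α-Hölder in $x$ and Lipschitz in $p$. The two viscosity inequalities thus give

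$$\lambda(W(x_0)-V(y_0))\le C(\varepsilon^\alpha+\beta).$$

Letting $\varepsilon,\beta\to0$ yields $W\le V$. Supersolutions are treated symmetrically. ∎

### 4.3. Full discretization

Let $I_\delta$ be multilinear interpolation on $\delta\mathbb Z^n$, and let $V_{h\delta}$ be the bounded fixed point of $I_\delta S_h$. This scheme is again Jacobian-free. The usual argument (Falcone, 1987) now applies.

**COROLLARY 4.1** *Under the conditions of Theorem 4.1(ii), $\sup|V-V_{h\delta}|\le C(h+\delta/h)$.*

*Proof.* In the uniform norm, $\|V_{h\delta}-V_h\|\le\theta\|V_{h\delta}-V_h\|+\|I_\delta V_h-V_h\|$. The last term is $O(\delta)$ by Lemma 4.1. Conclude with (15). ∎

## 5. Case of a Lagrange multiplier

When $z$ enters linearly, in directions that do not depend on the control, the Jacobian of $g$ need not exist along trajectories. In this section H1–H4 are replaced by the following hypothesis.

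**H5** We have $f=a(y,u)+B(y)z$ and $\ell=\ell(y,u)$, where $a$, $B$, $\ell$ are bounded, continuous, and Lipschitz in $y$ uniformly in $u\in U$. The function $g$ is Lipschitz. There are $\rho,M>0$ such that

$$|[PB(y)]^{-1}|\le M\quad\text{for all }y\text{ and all }P\in\mathcal P(y),$$

where $\mathcal P(y)$ is the closed convex hull of the Jacobians $g'(y')$ that exist at points with $|y'-y|<2\rho$.

A trajectory is now an absolutely continuous solution of (1) with locally integrable $z$. The values $V$, $\underline V$, $V_h$ are defined as before, with $L=L^h=\ell$. Put $R_0=M\operatorname{Lip}(g)\sup|a|$.

We shall use a theorem of Bárány and Grinberg (1981): *if $C_0,C_1,\dots$ are subsets of the unit ball of $\mathbb R^d$, each containing $0$ in its convex hull, then one can choose an element in each $C_k$ so that all partial sums have norm at most $2d$.*

**THEOREM 5.1** *Assume H5. Every measurable control has exactly one trajectory from each point. For small $h$, (4) has exactly one solution with $|z^h|\le R_0$. There is $\Lambda>0$ such that, for every $\lambda>0$ and every $\gamma\in(0,1]$ with $\gamma<\lambda/\Lambda$, the function $V=\underline V$ is γ-Hölder and, for small $h$,*

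$$\sup|V-V_h|\le Ch^\gamma .$$

*Proof.* We first prove existence. Let $g_\varepsilon$ be a mollification of $g$ with $\varepsilon<\rho$, so that $g_\varepsilon'(y')\in\mathcal P(y)$ for $|y'-y|\le\rho$. System (1) with constraint $g_\varepsilon$ has a solution, with $z=-[g_\varepsilon'B]^{-1}g_\varepsilon'a$ bounded by $R_0$. Along a subsequence, $y$ converges locally uniformly and $z$ converges weakly-∗. Since $f$ is affine in $z$, the limit is a trajectory.

For the scheme, put $P(z)=\int_0^1g_\varepsilon'(x+sh(a+Bz))\,ds$. For small $h$, the continuous map $z\mapsto-[P(z)B]^{-1}P(z)a$ sends the ball $|z|\le R_0$ into itself. A Brouwer fixed point solves (4) for $g_\varepsilon$, and we let $\varepsilon\to0$. Mollification also gives

$$g(y')-g(y'')\in\mathcal P(y)(y'-y'')\quad\text{if }|y'-y|,\ |y''-y|\le\rho, \tag{17}$$

which implies that $z^h$ is unique.

We next prove stability. By H5, $B(y)$ is uniformly injective, so the orthogonal projector $\Pi(y)$ onto $(\operatorname{Im}B(y))^\perp$ is Lipschitz in $y$. Writing $y'-y=\Pi(y)(y'-y)+B(y)\zeta$ and using (17) to bound $\zeta$, we obtain

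$$|y'-y|\le C\big(|\Pi(y)(y'-y)|+|g(y')-g(y)|\big)\quad\text{if }|y'-y|\le\rho. \tag{18}$$

In particular, every trajectory satisfies $|\dot y|\le C|\Pi(y)\dot y|=C|\Pi(y)a|$. So $\dot y$ and $z$ are uniformly bounded.

Let $y$ be a trajectory from $x$ with control $u$. Let $\tilde y$ start from $\tilde x$ with control $\tilde u$, and be either a trajectory (then set $h=0$) or the polygonal interpolant of a solution of the scheme. In both cases, for some bounded $\tilde z$,

$$\dot{\tilde y}=a(\tilde y,\tilde u)+B(\tilde y)\tilde z+O(h),\qquad g(\tilde y)=g(\tilde x)+O(h).$$

Put $e=\tilde y-y$. Since $\Pi(y)B(y)=0$,

$$\frac d{dt}[\Pi(y)e]=\Pi(y)[a(y,\tilde u)-a(y,u)]+O(|e|+h).$$

Apply (18) and Gronwall's lemma up to the first time at which $|e|\ge\rho$. This gives, for all $t$,

$$\min(|e(t)|,\rho)\le Ce^{\Lambda_0t}\big(|x-\tilde x|+h+E(t)\big), \tag{19}$$

where $E(t)=\sup_{s\le t}\big|\int_0^s\Pi(y)[a(y,\tilde u)-a(y,u)]\big|$. Uniqueness follows.

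Take $\Lambda=\Lambda_0+1$ and note that

$$\int_0^\infty e^{-\lambda t}\min(1,\varepsilon e^{\Lambda t})\,dt\le\frac{\varepsilon^\gamma}{\lambda-\gamma\Lambda}. \tag{20}$$

With $\tilde u=u$, estimates (16), (19) and (20) show that $V$ is γ-Hölder and that $V\le V_h+Ch^\gamma$.

For the opposite bound, let $u$ be measurable with trajectory $y$, and set

$$b_k(v)=\big(\Pi(y(kh))a(y(kh),v),\ e^{-\lambda kh}\ell(y(kh),v)\big).$$

The mean $\bar b_k$ of $b_k(u(t))$ on $[kh,(k+1)h]$ lies in the convex hull of $b_k(U)$. The Bárány–Grinberg theorem gives $u^k\in U$ such that all partial sums of $b_k(u^k)-\bar b_k$ are bounded by $C$. For the corresponding piecewise constant control $\tilde u$,

$$E(t)\le Ch(1+t),\qquad \int_0^\infty e^{-\lambda t}[\ell(y,\tilde u)-\ell(y,u)]\,dt=O(h).$$

Then (16), (19) and (20) give $V_h\le\underline V+Ch^\gamma$. Since $\underline V\le V$, the proof is complete. ∎

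**REMARK 5.1** The uniqueness proof is local. Consider the Lagrange–d'Alembert equations with a $C^{1,1}$ mass matrix $G(x)$, a $C^{1,1}$ potential, and a constraint $A(x)\dot x=0$, where $A$ is Lipschitz and of full row rank. Take $y=(x,\dot x)$, $g=A(x)\dot x$ and $B=(0,G^{-1}A^T)$. Locally $PB$ is close to $AG^{-1}A^T$, so motions are unique. This answers the question of Volkov and Zubelevich (2014) when the mass matrix is $C^{1,1}$. They also allow a Lipschitz mass matrix, which we do not cover.

## 6. Systems of higher index

Let $\nu\ge3$ and $y=(y_1,\dots,y_{\nu-1})$, and consider the Hessenberg system

$$\dot y_1=f_1(y,z,u),\qquad \dot y_i=f_i(y_{i-1},\dots,y_{\nu-1})\quad(2\le i\le\nu-1),\qquad 0=g(y_{\nu-1}). \tag{21}$$

Assume that $b=(0,f_2,\dots,f_{\nu-1})$ is $C^\nu$ and bounded with its derivatives. Define $G_0=g$ and

$$G_{j+1}(y,\sigma)=\frac{G_j(y+\sigma b(y),\sigma)-G_j(y,\sigma)}\sigma=\int_0^1\partial_yG_j(y+s\sigma b(y),\sigma)\,b(y)\,ds, \tag{22}$$

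using the integral at $\sigma=0$. Put $G=G_{\nu-2}$.

For $j<\nu-2$, $G_j$ does not depend on $y_1$. So the $G_j(\cdot,0)$ are the successive time derivatives of the constraint. From consistent initial data, (21) is therefore equivalent to (1) with constraint $G(\cdot,0)$. Let $V$ be the value function of that problem.

Let $W_h$ be the value (12) for scheme (4) with constraint $G(\cdot,h)$. This scheme uses only values of $f$ and $g$. Along it, $G_j(y^{k+1},h)=G_j(y^k,h)+hG_{j+1}(y^k,h)$ for $j<\nu-2$. If all $G_j(x,h)$, $j\le\nu-2$, vanish, it is thus the half-explicit Euler method for (21), and it keeps $g=0$ exactly.

**THEOREM 6.1** (i) *Let $g$ have bounded derivatives of orders $1,\dots,\nu-1$, the last being uniformly α-Hölder with $\alpha>1/2$. If $f$, $\ell$, $G(\cdot,0)$ satisfy H1, H3 and H4, then $\sup|V-W_h|\le Ch$ for large $\lambda$ and small $h$.*

(ii) *Let $g$ have bounded Lipschitz derivatives of orders $1,\dots,\nu-2$. If $f$, $\ell$, $G(\cdot,0)$ satisfy H5, then there is $\Lambda>0$ such that $\sup|V-W_h|\le Ch^\gamma$ for small $h$, whenever $0<\gamma\le1$ and $\gamma<\lambda/\Lambda$.*

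*Proof.* Add a state variable $\sigma$ with $\dot\sigma=0$, and take the constraint $G(y,\sigma_0\tanh\sigma)$, where $\sigma_0>0$ is small. Each step of (22) costs one derivative, jointly in $(y,\sigma)$. So this constraint satisfies H2 in case (i) and is Lipschitz in case (ii).

In case (i), its Jacobian in $y$ is within $C\sigma_0^\alpha$ of $\partial_yG(y,0)$. The implicit function $\zeta$ of Section 2 then provides a branch satisfying H3, along which $L_{uu}$ changes by $O(\sigma_0^\alpha)$. Hence H4 persists.

In case (ii), only the first block of $B$ is nonzero, so $PB$ involves only $\partial_{y_1}G$. By (22), this matrix is the product $g'\,\partial_{y_{\nu-2}}f_{\nu-1}\cdots\partial_{y_1}f_2$, with factors evaluated at successive Euler iterates of $b$. It is Lipschitz in $(y,\sigma)$, so H5 persists for small $\sigma_0$ and $\rho$.

Let $\hat V$ and $\hat V_h$ be the values of the enlarged problem. Then $V=\hat V(\cdot,0)$ and $W_h=\hat V_h(\cdot,\sigma_h)$, where $\sigma_0\tanh\sigma_h=h$, so that $\sigma_h=O(h)$. Theorem 4.1, respectively Theorem 5.1, bounds both $\hat V-\hat V_h$ and $\hat V(\cdot,\sigma_h)-\hat V(\cdot,0)$. ∎

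## 7. Counterexamples

### 7.1. The state equation

**THEOREM 7.1** *For each $\alpha\in(0,1/2)$ there is an uncontrolled system satisfying H1–H3 that has two trajectories from the same point.*

*Proof.* Take $y=(s,\xi,\eta)$ with $\eta,z\in\mathbb C\simeq\mathbb R^2$, and

$$\dot s=1,\qquad\dot\xi=|z|^2,\qquad\dot\eta=z,\qquad g=\eta-\phi(s,\xi).$$

The hidden constraint is $z=\phi_s+\phi_\xi|z|^2$. If $|D\phi|\le1/4$, its right side is a $\frac12$-contraction of the unit disc, and the fixed point provides the branch in H3.

Let $\beta=1/(1-2\alpha)$ and

$$\eta_*(s)=\sqrt\beta\int_0^st^{\alpha\beta}\exp(it^{1-\beta})\,dt.$$

For $0<s\le1$ and $j=0,1,2$ we have $|\eta_*^{(j)}(s)|\le Cs^{\beta(1+\alpha-j)}$; for $j=0$, integrate by parts. Choose $\psi\in C_c^\infty((\frac12,2))$ with $\psi(1)=1$, and a smooth $\omega$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $s_0\le1/2$ set

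$$\phi(s,\xi)=\omega(s/s_0)\,\psi(\xi/s^\beta)\,\eta_*(s)\quad(s>0),\qquad\phi=0\quad(s\le0).$$

On the support of $\phi$, $\xi$ is comparable to $s^\beta$. Hence $|D^j\phi|\le C|\xi|^{1+\alpha-j}$ for $j\le2$, uniformly in $s_0$. It follows that $\phi\in C^{1,\alpha}$, and that $|D\phi|\le Cs_0^{\alpha\beta}\le1/4$ for small $s_0$.

Since $2\alpha\beta=\beta-1$, both $(t,0,0)$ and $(t,t^\beta,\eta_*(t))$ are trajectories from the origin for small $t$. ∎

### 7.2. The HJB equation

The next example builds on lacunary series of the kind Young (1936) used at the critical exponent. Fix $\alpha\in[1/2,1)$ and $\varepsilon=1/50$. Choose $N>1$ such that $(N^\alpha-1)^{-1}$ and $(N^{1-\alpha}-1)^{-1}$ are at most $\varepsilon$. For $k\ge1$ put

$$N_k=N^k,\qquad v_k(s)=N_k^{-\alpha}\cos N_ks,\qquad w_k(s)=N_k^{-\alpha}\sin N_ks.$$

Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi(r)=r$ on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$. Set

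$$W(s)=\sum_kv_k(s),\qquad\phi(s,\xi)=\sum_kN_k^{-1}\chi(N_k\xi)\,w_k(s).$$

The $k$th terms of $W$ and of $D\phi$ are $O(N_k^{-\alpha})$, with derivatives $O(N_k^{1-\alpha})$. So $W$ and $D\phi$ are α-Hölder. Moreover $|W|\le\varepsilon$, $|\phi_\xi|\le\varepsilon$, $\phi(s,0)=0$ and $|\phi_s|\le C|\xi|^\alpha$.

With $y=(s,\xi,\eta_1,\eta_2)$ and $U=[-1,1]$, consider

$$\begin{gathered}\dot s=1,\qquad\dot\xi=(z_2+u)z_1,\qquad\dot\eta_1=z_1,\qquad\dot\eta_2=z_2,\\ g=\Big(\eta_1-\phi(s,\xi),\ \eta_2-\int_0^sW\Big),\qquad\ell=\frac\kappa2u^2-\chi(\xi).\end{gathered} \tag{23}$$

The hidden constraint has the unique solution $z_2=W$, $z_1=\phi_s/(1-(W+u)\phi_\xi)$. Hypotheses H1–H3 hold, and H4 holds if $\kappa>0$. We take $s(0)=0$, so that $s=t$.

**LEMMA 7.1** *There is $\Omega_0>0$ with the following property. Let $0<r\le1/(2N)$, let $K$ be the largest integer with $2rN_K\le1$, and let $0\le a\le N_K^\alpha$. Suppose that*

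$$\Omega:=\sum_{k\le K}N_k^{1-2\alpha}+aN_K^{1-2\alpha}\ge\Omega_0 .$$

*If $\xi(t_0)=r$ and $u=av_K$, then $\xi$ reaches $2r$ before $r/2$, and does so within time $4/\Omega$.*

*Proof.* Put $a_k=1$ for $k<K$, $a_K=1+a$, and

$$X=\sum_{k\le K}a_kv_k,\qquad Y=\sum_{k\le K}w_k.$$

As long as $r/2\le\xi\le2r$, we have $\phi=\xi(Y+E)$, with $|E|\le\varepsilon N_K^{-\alpha}$ and $|Y|+|E|\le\varepsilon$. Also $|X|\le2$.

Let $\varrho=\xi-X\phi(t,\xi)$. Since $\frac d{dt}\phi(t,\xi)=z_1$, we have $\dot\varrho=(W+u-X)z_1-\dot X\phi$. Both $W+u-X$ and $z_1$ are $O(r^\alpha)$, and $2\alpha\ge1$. Therefore

$$\frac d{dt}\log\varrho=-\Gamma(X,Y+E)\dot X+O(1),\qquad\Gamma(X,Y):=\frac Y{1-XY}. \tag{24}$$

For $|X|\le2$ and $|Y|\le\varepsilon$, the derivative $\Gamma_Y=(1-XY)^{-2}$ lies in $[0.9,1.1]$. Since $\sum_{j<k}N_j^{1-\alpha}\le\varepsilon N_k^{1-\alpha}$, deleting $E$ changes (24) by at most

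$$1.1\,\varepsilon(1+\varepsilon)a_KN_K^{1-2\alpha}\le0.03\,\Omega.$$

We now add the modes one at a time. For $\vartheta\in[0,1]$ let

$$X_k=\sum_{j<k}v_j+\vartheta a_kv_k,\qquad Y_k=\sum_{j<k}w_j+\vartheta w_k,$$

and put $\Theta=\sum_{k\le K}\int_0^1\Gamma(X_k,Y_k)\,a_kv_k\,d\vartheta$. With $\Gamma$ evaluated at $(X_k,Y_k)$,

$$\partial_t(\Gamma\,\partial_\vartheta X_k)-\partial_\vartheta(\Gamma\,\dot X_k)=\Gamma_Y\,(a_kv_k\dot Y_k-w_k\dot X_k).$$

The last factor equals $\vartheta a_kN_k^{1-2\alpha}$, up to an error of at most $2\varepsilon a_kN_k^{1-2\alpha}$. Integrating in $\vartheta$ and summing over $k$, we obtain

$$\dot\Theta-\Gamma(X,Y)\dot X\ge(0.45-2.2\,\varepsilon)\,\Omega\ge0.4\,\Omega .$$

By (24), $\frac d{dt}(\log\varrho+\Theta)\ge\Omega/3-C\ge\Omega/4$ if $\Omega_0$ is large. Finally, $|\Theta|\le0.05$ and $|\log(\varrho/\xi)|\le0.05$. Hence

$$\log(\xi(t)/r)\ge\Omega(t-t_0)/4-0.2$$

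until $\xi$ leaves $(r/2,2r)$. Both assertions follow, because $0.2<\log2<0.8$. ∎

**THEOREM 7.2** *Consider problem (23) with any $\lambda>0$, in either of the following cases:*

(a) *$\alpha=1/2$ and $\kappa\ge0$ is arbitrary;*

(b) *$1/2<\alpha<1$ and $\kappa\ge0$ is small enough, depending on $\lambda$.*

*Then $V$ is discontinuous at $0$. No sequence $V_h$ with $h\to0$ converges uniformly near $0$. The comparison principle for bounded semicontinuous sub- and supersolutions of (3) fails.*

*Proof.* By Theorem 3.1, a trajectory with $u\in U_{ad}$ that meets $\xi=0$ stays there. So does a solution of (4), with $z_1^h=0$. Thus $V(0)=V_h(0)=0$. We shall find $r,c>0$ such that

$$V(x_J)\le-c\quad\text{for all }J\ge1,\qquad x_J=(0,2^{-J}r,0,0). \tag{25}$$

Starting from $x_J$, we apply Lemma 7.1 successively at the levels $r_j=2^{-j}r$, for $j=J,\dots,1$. At level $r_j$ we have $N_K>1/(2Nr_j)$.

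*Case (a).* Here $\Omega=K+a$, and $K\to\infty$ as the level tends to $0$. At level $r_j$ take $a=12\cdot2^{j/2}$, which is admissible for small $r$. This stage lasts at most $4/a$, and contributes at most $4a/N_K\le C2^{-j/2}r$ to $\int u^2$. So $\xi$ reaches $r$ before time $1$, with $\int u^2\le Cr$.

From then on take $u=0$. Fix an integer $i\ge1$, and let $r$ be so small that $K\ge\max(4i,\Omega_0)$ at all levels up to $2^ir$. By the lemma with $a=0$, $\xi$ reaches $2^ir$ before time $2$. It never falls back to $2^{i-1}r$, because the lemma applies each time $\xi=2^ir$. Since $\xi>0$ throughout, the total cost is at most

$$r\,\big(C\kappa-2^{i-1}e^{-2\lambda}/\lambda\big).$$

Choosing first $i$ and then $r$ gives (25).

*Case (b).* Take $a=N_K^\alpha$ at each level, so that $\Omega\ge(2Nr_j)^{\alpha-1}$. For a small fixed $r$, $\xi$ reaches $r$ before time $1$. Then take $u=0$. Since $\dot\xi$ is bounded, $\xi\ge r/2$ during a further time interval whose length does not depend on $J$, and $\xi\ge0$ always. The cost is thus at most $\kappa/2-c'$, with $c'>0$ independent of $J$ and $\kappa$. This gives (25) for small $\kappa$.

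In both cases (25) shows that $V$ is discontinuous at $0$. For a fixed $u\in U_{ad}$, the scheme with $u^k=u(kh)$ converges to the trajectory of $u$, by Ascoli's theorem and uniqueness. Hence $\limsup_{h\to0}V_h(x_J)\le-c$. As each $V_h$ is continuous and $V_h(0)=0$, uniform convergence near $0$ is impossible. Finally, the subsolution and supersolution in (13) satisfy $V^+(0)\ge0>-c\ge V^-(0)$. ∎

Case (a) shows that the condition $\alpha>1/2$ in Theorem 4.1 is sharp. Case (b) with $\kappa=0$ shows that H4 cannot be omitted. With small $\kappa>0$, it shows that the condition $\lambda\ge\lambda_0$ cannot be omitted.

### 7.3. Comparison of the two schemes

Let $1/2<\alpha<1$, $\omega_k=2\pi2^k$ and $W(s)=\sum_{k\ge1}2^{-k\alpha}\cos\omega_ks$. Consider the uncontrolled problem

$$\dot s=1,\qquad\dot\eta=z,\qquad g=\eta-\int_0^sW,\qquad\ell=z.$$

It satisfies H1–H4, with $U$ a single point. The exact value and the value $V_h^1$ of the first scheme are

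$$V(0)=\sum_k\frac{2^{-k\alpha}\lambda}{\lambda^2+\omega_k^2},\qquad V_h^1(0)=\sum_k2^{-k\alpha}\,\frac{h(\lambda h+1-\cos\omega_kh)}{\lambda^2h^2+2(1+\lambda h)(1-\cos\omega_kh)}.$$

Each term of the second series is at least $\theta$ times the corresponding term of the first. For $h=2^{-j}$, the term $k=j$ of the second series equals $h^\alpha/\lambda$. Therefore, for these steps,

$$V_h^1(0)-V(0)\ge h^\alpha/\lambda-Ch .$$

For large $\lambda$, the scheme that uses the exact Jacobian thus has order at most $\alpha$ on this problem, while the Jacobian-free scheme has error $O(h)$ by Theorem 4.1.
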